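# A Short Proof of the Linearization of Belief Propagation on Pairwise Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy Belief Propagation (BP) labels the nodes of a Markov Random Field (MRF) by solving nonlinear equations. A theorem of Gatterbauer states that one linear system yields the same labels as priors and potentials approach uniformity. The published derivation passes through three intermediate approximations and does not bound their errors. This paper gives a shorter proof, with error bounds, for *arbitrary pairwise MRFs*. A single induction shows that BP has the same leading term as the linear system at every node, namely a sum over shortest paths from the evidence. The statement needs two clarifications: the echo term must be read node by node, as in the original derivation, and exact ties in the leading term must be excepted. We show that ties have measure zero, and that the statement is false without either clarification.

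## 1 Introduction

Belief Propagation (BP) estimates the marginals of a graphical model by exchanging messages along edges (Pearl 1988). In node classification, each node then receives its most probable class. To replace BP by a simpler method, it therefore suffices to preserve the position of the largest entry in each belief vector.

**Linearized message passing.** Koutra et al. (2011) replace BP by a linear system for two classes. Gatterbauer et al. (2015) allow more classes and one symmetric, doubly stochastic potential. Eswaran et al. (2017) allow several node and edge types, with potentials of constant row sums. Gatterbauer (2017), cited below as [G], removes all restrictions on the potentials. Its main result, Theorem 4, states that BP and the linear system choose the same labels in the limit of weak priors and potentials.

The proof in [G], the only one we know of, has four stages. It approximates the normalizer, linearizes the update equations, solves for the two opposite messages on each edge and approximates the solution, and finally assembles the system. It then argues that each approximation becomes exact in the limit. This last step needs care. At distance $d$ from the evidence, beliefs are within $O(\epsilon^{d+1})$ of uniform, so an error bound of order $\epsilon^2$ says nothing about the label once $d\ge1$.

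**Walks and shortest paths.** The closest precedent for our approach is *Single-pass BP* (Gatterbauer et al. 2015, Section 6). For one symmetric, doubly stochastic potential, that work identifies the weak-coupling limit of the linear system with propagation along shortest paths. We borrow this idea and apply it directly to the nonlinear equations. Centering, row-recentering, and replacing products by sums all come from the papers above. Expanding a matrix inverse in walks is standard (Malioutov, Johnson, and Willsky 2006), as is the link between BP and non-backtracking walks (Krzakala et al. 2013).

**Contributions.** We prove the theorem from one exact identity, one product expansion, and one induction (Fig. 1). The reason the proof is short is that *a shortest path never turns back*. The echo between two neighbors thus does not reach the leading term, and we never have to solve for it. As in [G], the graph, the numbers of classes, and the potentials are arbitrary.

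We do not prove the wording of [G] verbatim, because that wording is false (Section 4). We prove an error bound for *every* MRF satisfying its hypothesis, and equality of labels whenever the common leading term has no tie for first place.

| | **[G]** | *this work* |
|---|---|---|
| message across an edge | approximated | exact identity |
| linearized message equations | derived first | not needed |
| opposite messages on an edge | solved by a matrix inverse | not needed |
| error at distance $d$ | not bounded | $O(\epsilon^{d+2})$ |

Figure 1: The two proofs compared.

## 2 BP on pairwise MRFs

Fix a finite simple graph in which node $v$ has $k_v\ge2$ classes and neighbors $N(v)$. A pairwise MRF assigns a prior probability vector $\mathbf x_v$ to each node and a nonnegative $k_u\times k_v$ potential $\boldsymbol\psi_{uv}=\boldsymbol\psi_{vu}^{\mathsf T}$ to each edge. We scale each potential to have average entry 1, which does not affect BP. An edge is *doubly stochastic* if every row and every column of its potential has average 1.

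Write $\odot$ for the entrywise product and $\propto$ for normalization to sum 1. After convergence, the beliefs $\mathbf y_v$ and messages $\mathbf m_{uv}$ satisfy

$$\mathbf y_v\propto \mathbf x_v\odot\bigodot_{u\in N(v)}\mathbf m_{uv},\qquad \mathbf p_{vt}\propto \mathbf x_v\odot\bigodot_{u\in N(v)\setminus t}\mathbf m_{uv},\tag{1}$$

$$\mathbf m_{uv}\propto\boldsymbol\psi_{uv}^{\mathsf T}\,\mathbf p_{uv}.\tag{2}$$

Here $\mathbf p_{vt}$ is the belief that $v$ would hold without the message from its neighbor $t$. A *fixed point of BP* is any family of probability vectors satisfying these equations.

## 3 Comparing BP with its linearization

This section recalls the linear system of [G] and then states the theorem. The proofs are in Appendices B and C.

**Definition 1** (Residuals). *Let $\mathbf k_v$ be the uniform probability vector at $v$. The "residual" of a probability vector $\mathbf q$ at $v$ is $\hat{\mathbf q}:=\mathbf q-\mathbf k_v$. Let $\rho_{uv}(j)$ be the average of row $j$ of $\boldsymbol\psi_{uv}$. The block matrix $\mathbf A$ has $k_v\times k_u$ blocks*

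$$A_{vu}(i,j):=\frac{\psi_{uv}(j,i)-\rho_{uv}(j)}{k_v}$$

*for adjacent $u,v$, and zero blocks elsewhere.*

Thus $\mathbf A$ is the transposed row-recentered matrix $\hat{\boldsymbol\psi}'^{\mathsf T}$ of [G]. Vectors without a subscript are stacked over all nodes. The linearized beliefs $\mathbf z$ are defined by

$$\mathbf z=\underbrace{\hat{\mathbf x}+\mathbf A\mathbf k}_{=:\ \mathbf b}+\mathbf A\mathbf z-\mathbf D\mathbf z,\tag{3}$$

where the *echo cancellation* matrix $\mathbf D$ is block diagonal with $\mathbf D_{vv}=\sum_{u\in N(v)}\mathbf A_{vu}\mathbf A_{uv}$.

This is the system that [G] derives in its Eq. (20) and uses in its special cases. Its Theorem 4 prints $\mathbf A^2$ in place of $\mathbf D$, taking $\mathbf A^2$ to be block diagonal (see its Example 20). In general, $\mathbf D$ is only the block-diagonal part of $\mathbf A^2$. We treat both versions.

**Definition 2** (Depth and leading term). *A node is a "source" if its prior is not uniform or it lies on an edge that is not doubly stochastic. The "depth" $d(v)$ is the distance from $v$ to the nearest source, or $\infty$ if none can be reached. At finite depth, the "leading term" is*

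$$\mathbf g_v:=(\mathbf A^{d(v)}\mathbf b)_v.$$

**Definition 3** (Weakening). *To "weaken" an MRF by $\lambda\in(0,1]$ is to multiply all deviations of its priors from uniform, and of its potentials from 1, by $\lambda$.*

As in [G], let $\sigma(\cdot)$ be the standard deviation of the non-zero entries, taken as 0 if there are none. We write $\|\cdot\|$ for the maximum norm.

**Theorem 4** (Linearization). *There are $C,\epsilon_0>0$, depending only on the graph and the numbers of classes, with the following property. If $\sigma(\hat{\mathbf x})<\epsilon$ and $\sigma(\mathbf A)<\epsilon$ for some $\epsilon\le\epsilon_0$, then Eq. (3) has a unique solution, and every fixed point of BP satisfies*

$$\|\hat{\mathbf y}_v-\mathbf g_v\|\le C\epsilon^{d+2},\qquad\|\mathbf z_v-\mathbf g_v\|\le C\epsilon^{d+2}\tag{4}$$

*at each node $v$ of finite depth $d$. At infinite depth, $\hat{\mathbf y}_v=\mathbf z_v=\mathbf 0$. Consequently:*

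*(a) If one entry of $\mathbf g_v$ exceeds all others by more than $2C\epsilon^{d+2}$, or if $d(v)=\infty$, then*

$$\arg\max_i y_v(i)=\arg\max_i z_v(i).\tag{5}$$

*(b) Take any MRF, with leading term $\mathbf g_v$, and weaken it by $\lambda\to0^+$. Then $\hat{\mathbf y}_v/\lambda^{d+1}$ and $\mathbf z_v/\lambda^{d+1}$ both converge to $\mathbf g_v$. If $\mathbf g_v$ has a unique largest entry, Eq. (5) holds for all sufficiently small $\lambda$.*

*At nodes of depth at most 1, the same statements hold with $\mathbf A^2$ in place of $\mathbf D$.*

In other words, the two methods have the same rescaled limit, so they can keep disagreeing only when that limit is tied. Such ties are exceptional, even if we prescribe which nodes are unlabeled and which edges are doubly stochastic.

**Proposition 5** (Ties have measure zero). *Fix a set $U$ of nodes and a set $B$ of edges. Consider the MRFs whose priors are uniform on $U$ and whose edges in $B$ are doubly stochastic. For Lebesgue-almost every MRF in this family, Eq. (5) holds at all nodes after weakening by any sufficiently small $\lambda$.*

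Taking $U=B=\emptyset$ gives the family of all pairwise MRFs. In almost every one of these, all nodes are sources, so the conclusion also holds for the system as printed with $\mathbf A^2$.

## 4 Counterexamples

**Questions.** We now ask whether the two clarifications could be avoided. In both examples the classes are $\pm1$, the vector $\mathbf e$ has entries $e(i)=i/2$, and $0<\lambda<1/3$. Both graphs are trees, so BP converges, and the hypothesis of Theorem 4 holds with $\epsilon=O(\lambda)$.

> **Question 1.** *Must the labels agree when the leading term is tied?*
>
> *Result 1.* No. They can be opposite on a single edge, where $\mathbf D=\mathbf A^2$.

Let $\psi_{uv}(j,i)=1+\lambda j(2+i)$, $\hat{\mathbf x}_u=-\lambda\mathbf e$, and $\hat{\mathbf x}_v=\mathbf 0$. BP gives

$$y_v(i)\propto\sum_{j=\pm1}\frac{1-\lambda j}{2}\bigl(1+\lambda j(2+i)\bigr)=1-2\lambda^2-\lambda^2 i,$$

and so chooses class $-1$. For the linear system, $A_{vu}(i,j)=\lambda ij/2$ and $A_{uv}(j,i)=\lambda j(2+i)/2$. Hence $\mathbf b_u=\lambda\mathbf e$ and $\mathbf g_v=\mathbf b_v=\mathbf 0$. From $\mathbf z=\mathbf b+\mathbf A\mathbf b+O(\lambda^3)$ we get $\mathbf z_v=\lambda^2\mathbf e+O(\lambda^3)$. The linear system chooses class $+1$ for all small $\lambda$.

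> **Question 2.** *Can $\mathbf A^2$ replace $\mathbf D$ beyond depth 1?*
>
> *Result 2.* No. It can give the wrong label at depth 2, even without a tie.

Take the path $s-t-v$ with potentials $1+\lambda ij$, with $\hat{\mathbf x}_s=\lambda\mathbf e$, and with uniform priors elsewhere. Each edge multiplies $\mathbf e$ by $\lambda$, so $\hat{\mathbf y}_v=\mathbf g_v=\lambda^3\mathbf e$. However,

$$(\mathbf I-\mathbf A+\mathbf A^2)^{-1}=(\mathbf I+\mathbf A)(\mathbf I+\mathbf A^3)^{-1}=\mathbf I+\mathbf A-\mathbf A^3-\mathbf A^4+O(\lambda^6).$$

There are no walks from $s$ to $v$ of length 0, 1, or 3, and there are two of length 4. The printed system therefore gives $\mathbf z_v=-2\lambda^5\mathbf e+O(\lambda^7)$, which has the wrong sign.

## 5 Conclusions

BP and its linearization agree for weak priors and potentials because both are led by the same sum over shortest paths. Proving this directly removes the intermediate message equations and supplies error bounds at every depth. The proof uses only that $\mathbf D$ is block diagonal and $O(\epsilon)$, so it also covers $\mathbf D=\mathbf 0$. This is consistent with the experiments of Kumar P., Langton, and Gatterbauer (2020), who found no consistent benefit from echo cancellation.

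## A Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbf x_v,\ \mathbf y_v,\ \mathbf k_v$ | prior, BP belief, and uniform vector at $v$ |
| $\mathbf m_{uv}$ | message from $u$ to $v$, normalized to sum 1 |
| $\mathbf p_{vt}$ | belief at $v$ without the message from $t$ |
| $\hat{\mathbf q}$ | $\mathbf q$ minus the uniform vector |
| $\mathbf b,\ \mathbf z$ | constant term $\hat{\mathbf x}+\mathbf A\mathbf k$ and solution of Eq. (3) |
| $O(\cdot)$ | bound whose constant depends only on the graph and the $k_v$ |

## B Derivation of the linearization

This section proves Theorem 4. We start with two consequences of the definitions.

First, the non-zero entries of $\hat{\mathbf x}$ sum to zero, as do those of $\mathbf A$. The hypothesis on standard deviations therefore makes every entry $O(\epsilon)$. Since $\mathbf A$ contains both directions of each edge, a potential varies by $O(\epsilon)$ along each row and each column. Its average is 1, so all its entries are $1+O(\epsilon)$.

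Second, entry $i$ of $k_v\mathbf A_{vu}\mathbf k_u$ is the average of column $i$ of $\boldsymbol\psi_{uv}$, minus 1. Thus

$$\mathbf A_{vu}\mathbf k_u=\mathbf 0\quad\text{and}\quad\mathbf A_{uv}\mathbf k_v=\mathbf 0\qquad\text{if $v$ is not a source.}\tag{6}$$

In particular, $\mathbf b$ vanishes outside the sources. Each factor $\mathbf A$ moves along one edge, so

$$(\mathbf A^r\mathbf b)_v=\mathbf 0\qquad\text{if }r<d(v).\tag{7}$$

### One edge and one node

**Lemma 6** (Local rules).

*(i) Every message satisfies $\hat{\mathbf m}_{uv}=(1+O(\epsilon))\,\mathbf A_{vu}\mathbf p_{uv}$, with a scalar prefactor.*

*(ii) If the factors of a product in Eq. (1) have residuals $O(\delta)$ for a small $\delta$, then the residual of the normalized product is the sum of their residuals plus $O(\delta^2)$.*

*Proof.* (i) By Definition 1, $\boldsymbol\psi_{uv}^{\mathsf T}\mathbf p_{uv}/k_v=Z\mathbf k_v+\mathbf A_{vu}\mathbf p_{uv}$, where $Z=\sum_j\rho_{uv}(j)p_{uv}(j)=1+O(\epsilon)$. The entries of $\mathbf A_{vu}\mathbf p_{uv}$ sum to zero. Normalizing therefore gives exactly $\hat{\mathbf m}_{uv}=\mathbf A_{vu}\mathbf p_{uv}/Z$.

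(ii) The product of factors $\mathbf q_a$ is proportional to the vector with entries $\prod_a(1+k_v\hat q_a(i))=1+k_v\sum_a\hat q_a(i)+O(\delta^2)$. Divide by the sum of these entries, which is $k_v+O(\delta^2)$. □

### Theorem 4: The common leading term

*Proof of Theorem 4.* **BP.** Put $\mathbf w^{(0)}:=\mathbf k$ and $\mathbf w^{(r+1)}:=\mathbf A^r\mathbf b$, so that $\mathbf w^{(r)}=O(\epsilon^r)$. We show by induction on $r$, up to the number of nodes, that

$$\boxed{\hat{\mathbf m}_{uv}=\mathbf A_{vu}\mathbf w^{(r)}_u+O(\epsilon^{r+2})\qquad\text{whenever }d(v)\ge r.}\tag{8}$$

By (i), all message residuals are $O(\epsilon)$. By (ii), $\mathbf p_{uv}=\mathbf k_u+O(\epsilon)$. Applying (i) again gives the case $r=0$.

Assume Eq. (8) for $r$, and let $d(v)\ge r$. Notice that $\hat{\mathbf x}_v=\mathbf 0$ unless $r=0$. Hence all factors at $v$ have residuals $O(\epsilon^{r+1})$, and $\hat{\mathbf x}_v+(\mathbf A\mathbf w^{(r)})_v=\mathbf w^{(r+1)}_v$. Since $2(r+1)\ge r+2$, rule (ii) yields

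$$\hat{\mathbf y}_v=\mathbf w_v^{(r+1)}+O(\epsilon^{r+2}),\qquad
\hat{\mathbf p}_{vt}=\mathbf w_v^{(r+1)}-\underbrace{\mathbf A_{vt}\mathbf w_t^{(r)}}_{\text{echo}}+O(\epsilon^{r+2}).\tag{9}$$

Now let $d(t)\ge r+1$. Every neighbor $v$ of $t$ has depth at least $r$, so Eq. (9) applies. *The echo is zero*, by Eq. (6) if $r=0$ and by Eq. (7) if $r\ge1$. Equation (6) also gives $\mathbf A_{tv}\mathbf k_v=\mathbf 0$. Thus (i) yields

$$\hat{\mathbf m}_{vt}=(1+O(\epsilon))\,\mathbf A_{tv}\hat{\mathbf p}_{vt}=\mathbf A_{tv}\mathbf w_v^{(r+1)}+O(\epsilon^{r+3}),$$

which completes the induction. Equation (9) with $r=d(v)$ is the first bound in Eq. (4).

**The linear system.** Since $\mathbf A-\mathbf D=O(\epsilon)$, Eq. (3) has the unique solution

$$\mathbf z=\sum_{r\ge0}(\mathbf A-\mathbf D)^r\,\mathbf b.$$

The terms with $r>d=d(v)$ sum to $O(\epsilon^{d+2})$. Expand the others into products of $\mathbf A$ and $\mathbf D$. As $\mathbf D$ is block diagonal, a product needs at least $d$ factors $\mathbf A$ to reach $v$ from a source. Only $(\mathbf A^d\mathbf b)_v=\mathbf g_v$ survives, which gives the second bound in Eq. (4). With $\mathbf A^2$ in place of $\mathbf D$, the series gives $\mathbf z=\mathbf b+\mathbf A\mathbf b+O(\epsilon^3)$, and hence the same bound for $d\le1$.

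**Infinite depth.** On a component without sources, $\mathbf b$ vanishes, and so does $\mathbf z$. Let $\mu=O(\epsilon)$ be the largest norm of a message residual in that component. Lemma 6 and Eq. (6) give $\mu=O(\epsilon\mu)$. For small $\epsilon$ this forces $\mu=0$, so the BP beliefs there are uniform.

**Labels.** Adding $\mathbf k_v$ does not change an arg max, so (a) follows. Weakening preserves depths and multiplies $\hat{\mathbf x}$, $\mathbf A$, and $\mathbf b$ by $\lambda$. It thus multiplies $\mathbf g_v$ by $\lambda^{d+1}$, while the errors in Eq. (4) are $O(\lambda^{d+2})$. This proves (b). □

## C Ties in the leading term

*Proof of Proposition 5.* The deviations $(\hat{\mathbf x},\boldsymbol\psi-1)$ in the family form a full-dimensional subset of a linear space $L$. Let $S$ consist of the nodes outside $U$ and the endpoints of edges outside $B$. Off finitely many proper subspaces of $L$, the set of sources is exactly $S$.

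Fix a node $v$ at finite distance $d$ from $S$. The difference of two entries of $(\mathbf A^d\mathbf b)_v$ is a polynomial on $L$, and a non-zero polynomial vanishes only on a null set. By Theorem 4, it suffices to find one point of $L$ at which these entries are all distinct.

Take a shortest path $v_0,\dots,v_d=v$ from $S$. At each $v_r$, choose a vector $\mathbf a_r$ with distinct entries that sum to zero. Give the edge $v_{r-1}v_r$ the deviation $\mathbf a_{r-1}\mathbf a_r^{\mathsf T}$, whose rows and columns sum to zero. If $v_0\notin U$, set $\hat{\mathbf x}_{v_0}=\mathbf a_0$. Otherwise, some edge $uv_0$ lies outside $B$, and we give it the deviation $\mathbf 1\mathbf a_0^{\mathsf T}$. Here $u\in S$, so $u$ is not on the path. Set all other deviations to zero.

In both cases, $\mathbf b$ is supported at $v_0$ and is a positive multiple of $\mathbf a_0$ there. The block $\mathbf A_{v_rv_{r-1}}=\mathbf a_r\mathbf a_{r-1}^{\mathsf T}/k_{v_r}$ sends $\mathbf a_{r-1}$ to a positive multiple of $\mathbf a_r$. Hence $(\mathbf A^d\mathbf b)_v$ is a positive multiple of $\mathbf a_d$, whose entries are distinct. □
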